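# A Short Proof of Model Selection Consistency for Sparse Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stein and Leng proposed a random graph model for directed networks with covariates in which only a few nodes carry parameters of their own. Their main theorem states that an $\ell_1$-penalized likelihood estimator identifies these nodes. We give a short proof that uses only Hoeffding's inequality and convexity. It shows that the estimator never overestimates a node parameter and underestimates it by less than an explicit amount, which yields both parts of the theorem at once. No dual witness, incoherence condition, compatibility condition or matrix inversion is needed, and the assumptions are weaker than the original ones. We also settle the role of a side constraint that appears in the original statement but not in the optimality conditions used to prove it. When this constraint binds, large parameters are still selected, but an example shows that inactive ones need not be excluded.

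*Keywords:* $\beta$-model; Convexity; Degree heterogeneity; Model selection; Sparse networks.

## 1 Introduction

In many networks a small group of nodes sends or receives far more links than the available covariates can explain. Finding this group is a variable selection problem with two candidate variables for every node.

We study this problem in the parameter-Sparse Random Graph Model (SRGM) of Stein & Leng (2021, 2023). Given covariates $Z_{ij}\in\mathbb R^p$, the links $A_{ij}\in\{0,1\}$, $i\ne j$, among $n$ nodes are independent, and $A_{ij}=1$ with probability

$$
\sigma(\eta_{ij}),\qquad \eta_{ij}=\alpha_i+\beta_j+\mu+\gamma^TZ_{ij},\qquad \sigma(t)=\frac{e^t}{1+e^t}. \tag{1}
$$

The local parameters $\alpha,\beta\in\mathbb R^n$ are nonnegative and sparse, while $\mu$ and $\gamma$ are global. Three features of the model make a short analysis possible.

1. **Nonnegativity.** The $\ell_1$ penalty is linear on the parameter space. Moreover, an estimator that never overestimates has no false positives.
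2. **Little overlap.** Each local parameter acts on $n-1$ possible links, and two local parameters share at most one.
3. **Few global parameters.** There are only $p+1$ of them, and they act on all $n(n-1)$ possible links.

### 1.1 Previous work and contributions

The result we reprove is Theorem 1 of Stein & Leng (2021), published as Theorem 1 of Stein & Leng (2023). Theirs is the only proof we know of. It follows the primal-dual witness method of Wainwright (2009) and Ravikumar et al. (2010). It establishes a sample compatibility condition, a dependency condition and an incoherence condition, and derives an error rate for an estimator restricted to the true support. It then bounds four terms in the dual vector, one of them a second-order remainder, and transfers the support of the witness to the estimator. Earlier, Chen et al. (2021) studied support recovery for undirected networks without covariates, using an $\ell_0$ penalty.

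Our tools have precedents. Confining a convex minimizer to a neighbourhood of the truth is classical (Hjort & Pollard 1993). Stein and Leng use this device for their restricted estimator, and they also control the noise by Hoeffding's inequality. Lounici (2008) obtains sup-norm bounds for the LASSO by separating the effect of one coordinate from an $\ell_1$ bound on the others; see also Bunea (2008) for logistic regression. Fan & Lv (2011) check signs on the faces of a cube within the true support, and treat the remaining coordinates through an irrepresentable condition.

**Main contributions.** We minimize over a single neighbourhood of the truth in which all coordinates are free. On it, one inequality gives the sign of the partial derivatives that matter, for active and inactive nodes alike. This replaces the whole witness construction and the three matrix conditions. As by-products we obtain an explicit selection threshold, a smaller failure probability and weaker sparsity assumptions. We also show which part of the original statement survives when its side constraint binds.

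### 1.2 Notation and the plan

Write $N=n(n-1)$, $\vartheta=(\alpha^T,\beta^T)^T$, $\xi=(\mu,\gamma^T)^T$ and $\theta=(\vartheta^T,\xi^T)^T$. A subscript $0$ marks true values, and $p_{ij}=\sigma(\eta_{0,ij})$. Let $S=\{k:\vartheta_{0,k}>0\}$, $s_0=|S|$ and $s_+=s_0+p+1$.

For an array $v=(v_{ij})_{i\neq j}$, let $\langle v\rangle$ be its average over all $N$ pairs. Let $\langle v\rangle_k$ be its average over the $n-1$ pairs on which $\vartheta_k$ acts, that is, over row $k$ if $k\le n$ and over column $k-n$ otherwise. Products of arrays are taken pair by pair. The letter $C$ stands for positive constants that do not depend on $n$.

Section 2 defines the estimator, Section 3 states the results and Section 4 concludes. Appendix A contains the complete proof of Theorem 1. Appendix B deals only with a binding side constraint.

## 2 Estimation

On $\Theta=\mathbb R_+^{2n}\times\mathbb R^{p+1}$, the $\ell_1$-penalized negative log-likelihood is the smooth convex function

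$$
F(\theta)=\big\langle \log(1+e^{\eta})-A\eta\big\rangle+\lambda\sum_{k=1}^{2n}\vartheta_k .
$$

The estimator $\hat\theta$ solves

$$
\min_{\theta\in\Theta}F(\theta), \tag{2}
$$

and it selects $\hat S=\{k:\hat\vartheta_k>0\}$. For their theory, Stein and Leng add a side constraint with a sufficiently large radius $r_n$:

$$
\min_{\theta\in\Theta_{\rm loc}}F(\theta),\qquad \Theta_{\rm loc}=\{\theta\in\Theta:\|\eta(\theta)\|_\infty\le r_n\}. \tag{3}
$$

We treat both problems. The rescaled penalty of Stein and Leng is $\bar\lambda=\sqrt n\,\lambda$. We also use the penalty on the scale of a single node,

$$
\tau=n\lambda=\sqrt n\,\bar\lambda .
$$

## 3 Theory

We keep the numbering of the assumptions in Stein & Leng (2023), leaving out the parts of Assumption 1 that we do not need.

**Assumption 1.** The dimension $p$ is fixed. The $Z_{ij}$ are independent, centred and uniformly bounded. The smallest eigenvalue of $\mathbb E\langle ZZ^T\rangle$ is at least a constant $c_{\min}\in(0,1]$.

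**Assumption 2.** There is a non-random $\rho_n\in(0,1/2]$ such that, almost surely, $\rho_n\le p_{ij}\le1-\rho_n$ for all $i\ne j$. For problem (3), also $\theta_0\in\Theta_{\rm loc}$ almost surely.

**Assumption 3.** $N\bar\lambda^2/18-\log n\to\infty$.

**Assumption B1.** $s_+^2\tau/\rho_n^2\to0$.

For the main theorem, B1 can be replaced by the following.

**Assumption B.** $\tau/\rho_n\to0$ and $s_+/(n\rho_n^2)\to0$.

Assumptions 3 and B1 imply Assumption B. Indeed, Assumption 3 gives $n\tau^2\ge1$ for large $n$, so

$$
\frac{\tau}{\rho_n}\le\frac{s_+^2\tau}{\rho_n^2}\to0,\qquad \frac{s_+^3}{n\rho_n^2}\le\Big(\frac{s_+^2\tau}{\rho_n^2}\Big)^2\to0. \tag{4}
$$

### 3.1 Model selection consistency

Define the threshold

$$
\delta=8\tau/\rho_n ,
$$

which tends to zero under Assumption B.

**Theorem 1.** *Let Assumptions 1, 2 and 3 hold, together with B1 or just B. For $n$ large enough, with probability at least $1-5n\exp(-N\bar\lambda^2/2)$, which tends to one, problem (2) has a solution and every solution satisfies*

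$$
\vartheta_{0,k}-\delta<\hat\vartheta_k\le\vartheta_{0,k},\qquad k=1,\dots,2n. \tag{5}
$$

*In particular:*

1. *No inactive parameter is selected: $\hat S\subseteq S$.*
2. *Every $k$ with $\vartheta_{0,k}\ge\delta$ belongs to $\hat S$. If $\bar\lambda\asymp\sqrt{\log(n)/N}$, then $\delta\le C\rho_n^{-1}\sqrt{\log(n)/n}$.*

*On the same event, these conclusions hold for every solution of (3) at which the side constraint is inactive. They hold for all solutions of (3) if $r_n\ge\|\eta_0\|_\infty+3\delta$, because (2) and (3) then have the same solutions.*

**Remark.**

1. For $\bar\lambda\asymp\sqrt{\log(n)/N}$, Assumption B1 reads $s_+^4\log n=o(n\rho_n^4)$, whereas Assumption B reads $s_++\log n=o(n\rho_n^2)$. Up to logarithms, $\rho_n$ may therefore decay like $n^{-1/2}$ instead of $n^{-1/4}$ when $s_0$ is bounded. When $\rho_n$ is constant, any $s_0=o(n)$ is allowed.
2. The failure probability in the original proof is $4n\exp(-N\bar\lambda^2/18)$ plus two further terms, which exceeds ours for large $n$.

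The proof in Appendix A rests on one observation. Near the truth, $n\,\partial F/\partial\vartheta_k$ is the sum of three terms: a positive multiple of $\vartheta_k-\vartheta_{0,k}$, the penalty $\tau$, and a perturbation smaller than $\tau$. Hence we can decrease $F$ by lowering any coordinate that is too large, or by raising any coordinate that is too small by $\delta$.

### 3.2 The side constraint

Stein and Leng state their theorem for (3). Their proof characterizes the estimator by optimality conditions with no multiplier for the side constraint (Stein & Leng 2021, equations (13) and (14)). Any point of $\Theta$ satisfying those conditions solves (2), so Theorem 1 covers every estimator to which their argument applies. It also makes "sufficiently large $r_n$" precise: a margin of $3\delta=o(1)$ is enough.

Read literally, however, Assumption 2 allows $\theta_0$ to lie on the side constraint with no margin. The second conclusion remains true in this generality.

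**Proposition 2.** *Under Assumptions 1, 2, 3 and B1, for $n$ large enough and with the probability in Theorem 1, problem (3) has a solution and every solution satisfies $\|\hat\vartheta-\vartheta_0\|_\infty<2\delta$. In particular, $\hat S$ contains every $k$ with $\vartheta_{0,k}\ge2\delta$.*

The first conclusion does not, so some qualification like the one in Theorem 1 is necessary.

**Proposition 3.** *Let $p=1$ and let the $Z_{ij}$ be independent and uniform on $[-1,1]$. For large $n$, take*

$$
\rho_n=n^{-1/8},\quad r_n=-\operatorname{logit}(\rho_n),\quad \vartheta_0=0,\quad \mu_0=-r_n,\quad \gamma_0=0,\quad \bar\lambda=5\sqrt{\log(n)/N}.
$$

*Then Assumptions 1, 2, 3 and B1 hold, but with probability at least $1/12-o(1)$ every solution of (3) selects an inactive parameter.*

## 4 Conclusion

Selection consistency in the SRGM follows from the signs of the derivatives of the objective near the truth. The only matrix whose eigenvalues we need is the Gram matrix of the global parameters, which has fixed size. We do not claim that Assumption B is sharp. Hoeffding's inequality ignores the small variance of a link in a sparse network, and a smaller penalty may allow sparser networks still.

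# Supplementary Materials

## A Proof of Theorem 1

Throughout, $n$ is large. Let $x_{ij}=(1,Z_{ij}^T)^T$, and fix a constant $K$ with $\|x_{ij}\|_2\le K$. Write

$$
\varepsilon_{ij}=A_{ij}-p_{ij},\qquad h=\vartheta-\vartheta_0,\qquad u=\xi-\xi_0,\qquad \Delta_{ij}=\eta_{ij}-\eta_{0,ij}=h_i+h_{n+j}+x_{ij}^Tu .
$$

### A.1 Controlling the noise

**Lemma 4.** *With probability at least $1-5n\exp(-N\bar\lambda^2/2)$,*

$$
\max_k|\langle\varepsilon\rangle_k|\le\frac\tau2,\qquad \|\langle\varepsilon x\rangle\|_2\le\frac{C\tau}{\sqrt n},\qquad \langle xx^T\rangle\succeq\frac{c_{\min}}2I. \tag{6}
$$

*Proof.* By Hoeffding (1963), an average of $m$ independent variables, each confined to an interval of length $\ell$, differs from its mean by more than $\ell t/2$ with probability at most $2e^{-mt^2/2}$. Apply this to

- each $\langle\varepsilon\rangle_k$, given the covariates, with $(m,\ell,t)=(n-1,1,\tau)$;
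- each entry of $\langle\varepsilon x\rangle$, given the covariates, with $(m,\ell,t)=(N,K,\bar\lambda)$;
- each entry of $\langle xx^T\rangle$, with $(m,\ell,t)=(N,2K^2,\bar\lambda)$.

There are $2n+(p+1)(p+2)\le5n/2$ averages, and $mt^2=N\bar\lambda^2$ for each. A union bound gives (6), since $\bar\lambda=\tau/\sqrt n\to0$ and $\mathbb E\langle xx^T\rangle=\operatorname{diag}(1,\mathbb E\langle ZZ^T\rangle)\succeq c_{\min}I$. $\square$

The rest of the proof is deterministic and assumes (6).

### A.2 The sign of the gradient

Consider the parameters satisfying

$$
\|h\|_\infty\le2\delta,\qquad R:=\frac{\|h\|_1}{n-1}+K\|u\|_2\le\tau. \tag{7}
$$

For these, $|\Delta_{ij}|\le4\delta+\tau\le\log2$. We have $\sigma'\le1/4$ and $\sigma'(\eta_{0,ij})=p_{ij}(1-p_{ij})\ge\rho_n/2$. Also $|(\log\sigma')'|=|1-2\sigma|\le1$ (cf. Bach 2010), so $\sigma'$ changes by a factor of at most two between $\eta_{0,ij}$ and $\eta_{ij}$. By the mean value theorem,

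$$
\sigma(\eta_{ij})-A_{ij}=w_{ij}\Delta_{ij}-\varepsilon_{ij},\qquad \rho_n/4\le w_{ij}\le1/4. \tag{8}
$$

Write $\partial_k$ for the derivative with respect to $\vartheta_k$.

**Lemma 5.** *Under (7), for every $k\le 2n$,*

$$
0<n\,\partial_kF(\theta)-\langle w\rangle_k\,h_k<2\tau .
$$

*Hence $\partial_kF(\theta)>0$ if $h_k\ge0$, and $\partial_kF(\theta)<0$ if $h_k\le-\delta$.*

*Proof.* By (8),

$$
n\,\partial_kF(\theta)=\langle w\rangle_k\,h_k+\tau+\langle w(\Delta-h_k)\rangle_k-\langle\varepsilon\rangle_k .
$$

Any other local parameter acts on at most one of the pairs averaged here, so $\langle|\Delta-h_k|\rangle_k\le R\le\tau$. The last two terms therefore total at most $\tau/4+\tau/2<\tau$ in absolute value. The signs follow because $\langle w\rangle_k\,\delta\ge2\tau$. $\square$

### A.3 Localization

**Lemma 6.** *Let $\mathcal C\subseteq\Theta$ be closed and convex with $\theta_0\in\mathcal C$. Let $B$ be its intersection with a closed ball around $\theta_0$, in any norm. If no minimizer of $F$ over $B$ lies on the sphere bounding the ball, then $F$ has the same nonempty set of minimizers over $B$ and over $\mathcal C$.*

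*Proof.* By compactness there is a minimizer $\theta^*$ over $B$. Suppose $F(\theta)\le F(\theta^*)$ for some $\theta\in\mathcal C\setminus B$. By convexity, the point where the segment from $\theta^*$ to $\theta$ meets the sphere also minimizes $F$ over $B$, a contradiction. $\square$

### A.4 Putting it all together

*Proof of Theorem 1.* Let $\theta$ be any minimizer of $F$ over

$$
B=\Big\{\theta\in\Theta:\ \|h\|_\infty\le\delta,\quad \|h\|_1\le s_+\delta,\quad \|u\|_2\le\frac{\tau}{2K}\Big\}.
$$

Condition (7) holds on $B$, because $s_+\delta/(n-1)=o(\tau)$ by Assumption B. Moving a single $h_k$, or the vector $u$, towards zero keeps us in $B$. We show that all three inequalities defining $B$ are strict at $\theta$.

**Step 1: the local parameters.** By Lemma 5, moving $h_k$ slightly towards zero would decrease $F$ if $h_k>0$ or if $h_k=-\delta$. Thus

$$
-\delta<h_k\le0\qquad\text{for all }k,
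$$

which is (5). For $k\notin S$ we also have $h_k=\vartheta_k\ge0$, so $h_k=0$. Hence $\|h\|_\infty<\delta$ and $\|h\|_1\le s_0\delta<s_+\delta$.

**Step 2: the global parameters.** Suppose $\|u\|_2=\tau/(2K)$. The average of $|h_i|+|h_{n+j}|$ over all pairs is $\|h\|_1/n$. By (6) and (8),

$$
\begin{aligned}
\frac{u^T\nabla_\xi F(\theta)}{\|u\|_2}=\frac{\langle(w\Delta-\varepsilon)\,x^Tu\rangle}{\|u\|_2}
&\ge\frac{c_{\min}\rho_n}{8}\|u\|_2-\frac{K\|h\|_1}{4n}-\frac{C\tau}{\sqrt n}\\
&\ge\rho_n\tau\Big(\frac{c_{\min}}{16K}-\frac{2Ks_+}{n\rho_n^2}-\frac{C}{\sqrt{n}\,\rho_n}\Big).
\end{aligned}
$$

This is positive by Assumption B, so shrinking $u$ would decrease $F$. Hence $\|u\|_2<\tau/(2K)$.

By Lemma 6, the solutions of (2) are exactly the minimizers over $B$. They therefore exist and satisfy (5), and conclusions 1 and 2 follow.

Finally, a solution of (3) at which the side constraint is inactive is a local minimizer over $\Theta$, so it solves (2) by convexity. On $B$ we have $\|\Delta\|_\infty\le2\delta+\tau/2<3\delta$. If $r_n\ge\|\eta_0\|_\infty+3\delta$, then $B\subseteq\Theta_{\rm loc}\subseteq\Theta$, and the two problems have the same solutions. $\square$

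## B Proofs of Section 3.2

*Proof of Proposition 2.* Assume (6), put $\nu=\tau/s_+$, and let $\theta$ be any minimizer of $F$ over

$$
B'=\{\theta\in\Theta_{\rm loc}:\ \|h\|_\infty\le2\delta,\ R\le\nu\}.
$$

Condition (7) holds on $B'$. By Lemma 6 it suffices to show that both inequalities are strict at $\theta$. To respect the side constraint, we only move predictors $\eta_{ij}$ towards their true values.

**Step 1: $\|h\|_\infty<2\delta$.** Cut $(\delta,2\delta)$ into $s_+$ disjoint open intervals of length $\delta/s_+>2\nu$. At most $s_0<s_+$ of the $h_k$ are negative, so one interval contains none of the numbers $-h_k$. Its midpoint $T$ satisfies $|h_k+T|>\nu$ for all $k$.

Suppose $\|h\|_\infty>T$, and move every $h_k$ with $|h_k|>T$ towards zero by the same small amount. This decreases $F$ by Lemma 5. Since $|x_{ij}^Tu|\le\nu$, the predictors behave as follows.

- If $\eta_{ij}$ decreases, then one of $h_i,h_{n+j}$ exceeds $T$ and the other is at least $-T$, hence above $-T+\nu$. So $\Delta_{ij}>0$.
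- If $\eta_{ij}$ increases, then one of them is below $-T$, hence below $-T-\nu$, and the other is at most $T$. So $\Delta_{ij}<0$.

The move therefore stays in $B'$, a contradiction. Thus $\|h\|_\infty\le T<2\delta$.

**Step 2: $R<\nu$.** This is a form of the usual basic inequality (Bühlmann & van de Geer 2011, Chapter 6). Suppose $R=\nu$, and put $a=\langle|\Delta|\rangle$ and $b=\|h\|_1/n\le\tau$. By (6),

$$
\frac{c_{\min}}2\|u\|_2^2\le\langle(x^Tu)^2\rangle\le K\|u\|_2\,(a+b),
$$

so $\nu=R\le C(a+b)$. By (8),

$$
(\theta-\theta_0)^T\nabla F(\theta)=\langle w\Delta^2\rangle+\frac1n\sum_k(\tau-\langle\varepsilon\rangle_k)h_k-u^T\langle\varepsilon x\rangle .
$$

The $k$th summand is at least $\tau|h_k|/2$ if $h_k\ge0$. For the at most $s_0$ other indices it is at least $-3\tau|h_k|/2\ge\tau|h_k|/2-4\tau\delta$. Using $\tau b\ge b^2$, we obtain

$$
\begin{aligned}
(\theta-\theta_0)^T\nabla F(\theta)&\ge\frac{\rho_n}4(a^2+b^2)-\frac{4s_0\tau\delta}n-\frac{C\tau\nu}{\sqrt n}\\
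&\ge\rho_n\nu^2\Big(\frac1C-\frac{32s_+^3}{n\rho_n^2}-\frac{Cs_+}{\sqrt n\,\rho_n}\Big).
\end{aligned}
$$

This is positive by (4). Moving $\theta$ towards $\theta_0$ stays in $B'$ and decreases $F$, a contradiction. $\square$

*Proof of Proposition 3.* The assumptions hold because $p_{ij}=\rho_n$, $s_+=2$, $N\bar\lambda^2=25\log n$ and $\tau/\rho_n^2=O(n^{-1/4}\sqrt{\log n})$.

By the Lindeberg central limit theorem,

$$
\sqrt{\frac{N}{\rho_n(1-\rho_n)}}\,\big(\langle\varepsilon\rangle,\langle\varepsilon Z\rangle\big)\xrightarrow{d}\big(G_1,G_2/\sqrt3\big),
$$

where $G_1,G_2$ are independent standard normal variables. Since $\tau/\sqrt{\rho_n}\to0$, the probability of the event

$$
\langle\varepsilon\rangle<-2\tau/n,\qquad\langle\varepsilon(1+Z)\rangle>0 \tag{9}
$$

tends to $P(G_1<0<G_1+G_2/\sqrt3)$. This region is a wedge of angle $\pi/6$, so the limit is $1/12$.

Assume (6) and (9), and that the $Z_{ij}$ are distinct, which holds almost surely. Suppose that a solution $\hat\theta$ of (3) has $\hat\vartheta=0$. By the preceding proof $\hat\theta\in B'$, so Lemma 5 applies. All fitted probabilities are at least $\rho_n$, and therefore

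$$
\partial_\mu F(\hat\theta)\ge-\langle\varepsilon\rangle>2\tau/n>\partial_iF(\hat\theta),\qquad i=1,\dots,n. \tag{10}
$$

If $\hat\theta\ne\theta_0$, at most one fitted predictor $\hat\mu+\hat\gamma Z_{ij}$ equals $-r_n$. Let $i$ be its row, or any row if there is none. Raise $\alpha_i$ and lower $\mu$ by the same small amount. This leaves row $i$ unchanged and slightly lowers the other predictors, so it is feasible. By (10), it decreases $F$.

If $\hat\theta=\theta_0$, raise $\mu$ and $\gamma$ by the same small amount. This is feasible because $1+Z_{ij}\ge0$. The derivative of $F$ in this direction is $-\langle\varepsilon(1+Z)\rangle$, which is negative by (9).

Both cases contradict optimality. Hence $\hat S\ne\emptyset$, although $S=\emptyset$. $\square$
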